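# From Queries to Axioms: The Size of Complete Description Logic Encodings of Conjunctive CONSTRUCT Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Seifer, Hernández, Lämmel and Staab infer SHACL shapes for the results of a conjunctive SPARQL `CONSTRUCT` query by encoding the query in the description logic $\mathcal{ALCHOI}$, adding the input shapes, and calling a reasoner. Their encoding misses some shapes. We determine the cost of repairing this with axioms that depend only on the query, for Simple SHACL input and output shapes.

Every query with $n$ atoms has a complete $\mathcal{ALCHOI}$ encoding of size $2^{O(n)}$, and some queries require size $2^{\Omega(n)}$. The lower bound uses no complexity assumption. It allows auxiliary names, number restrictions, transitive roles, and an oracle for all subsumptions between query variables under the input shapes. In contrast, every query has a complete encoding of polynomial size in $\mathcal{SROIQ}$, the logic behind OWL 2 DL. In general, if role chains are nested to depth $d$, the optimal worst-case size is $2^{\Theta(n/(d+1))}$ up to polynomial factors.

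## 1 Introduction

A developer who consumes the result of a `CONSTRUCT` query wants to know which shapes it satisfies on every valid input. Seifer et al. [13] derive such shapes from axioms that relate the input graph, the variable bindings and the output graph. All these axioms are computed from the query alone, except for the input shapes themselves and some subsumptions between variables. The approach has since been carried over to property graphs [14].

The method is incomplete, and its authors ask whether further axioms would improve it. Any single missed shape is easy to recover. It is less clear whether finitely many axioms can recover all missed shapes for all input schemas, or how large these axioms must be.

In this paper, we answer both questions for Simple SHACL output shapes. We bound the size of every complete set of valid axioms from below, however that set is obtained. In $\mathcal{ALCHOI}$, and even in $\mathcal{SHOIQ}$, the bound is exponential. The missed shapes are not hard to verify: the input shapes describe a tree, and one match of the pattern in this tree proves the output shape. We then construct complete encodings and compress them with role chains. The two bounds agree at every nesting depth of chains, up to a constant in the exponent and a polynomial factor.

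*Outline.* Section 2 fixes notation, and Section 3 states the problem and the results. Section 4 gives the lower bound. Sections 5 and 6 construct and compress the encodings. Section 7 covers related work, and Section 8 concludes. Appendix A contains the proofs.

## 2 Foundations

We use countably infinite sets of concept, role and individual names. Seifer et al. use finite sets of arbitrary size. We place no bound on them, since one encoding has to serve all graphs and schemas.

### 2.1 The Description Logics $\mathcal{ALCHOI}$ and $\mathcal{SROIQ}$

A *role* $\rho$ is a role name $r$ or an inverse $r^-$. Concepts of $\mathcal{ALCHOI}$ are built from concept names and nominals $\{a\}$ by Boolean connectives, $\exists\rho.C$ and $\forall\rho.C$. Axioms have the form $C\sqsubseteq C'$ or $\rho'\sqsubseteq\rho$. Entailment refers to all interpretations, finite or infinite.

The logic $\mathcal{SROIQ}$ [7] adds role inclusions $\rho_1\cdots\rho_m\sqsubseteq\rho$, whose left side denotes a composition, subject to a regularity condition. It also adds the universal role and reflexivity axioms. On *simple* roles, into which no composition feeds, it allows number restrictions ${\geq}m\,\rho.C$, concepts $\exists\rho.\mathsf{Self}$, and disjointness, asymmetry and irreflexivity axioms. We express assertions by nominals. The *size* of a set of axioms is its number of symbols, with numbers written in binary.

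**Definition 1 (Depth).** A set of axioms has *depth at most $d$* if its roles can be given ranks in $\{0,\dots,d\}$, equal for $r$ and $r^-$, such that every role inclusion with right side $\rho$ satisfies the following.

1. If $\rho$ has rank $0$, the left side is $\rho\rho$ or a role of rank $0$.
2. Otherwise the left side is $\rho\rho$, $\rho^-$, $w$, $w\rho$ or $\rho w$, where $w$ is a nonempty word of roles of smaller rank.

Regularity gives every finite set of $\mathcal{SROIQ}$ axioms a finite depth. Depth $0$ includes $\mathcal{ALCHOI}$ and $\mathcal{SHOIQ}$.

### 2.2 Graphs, Shapes and Queries

We follow [13]. A *graph* is a finite set of assertions $a{:}A$ and $(a,b){:}r$. It is *valid* for an axiom if the axiom holds when exactly these assertions are true. An *$\mathcal{ALCHOI}$ shape* is an axiom $\psi\sqsubseteq\phi$ where $\psi$ is $A$ or $\exists\rho.\top$. It is a *Simple SHACL shape* if $\phi$ is $B$, $\exists\rho.B$ or $\forall\rho.B$ for a concept name $B$.

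A *query* (an SCCQ in [13]) is an expression $q=H\gets P$. The template $H$ and the pattern $P$ are finite sets of *atoms*, that is, assertions in which variables may replace individual names, and $\operatorname{var}(H)\subseteq\operatorname{var}(P)$. A *match* of $P$ is a valuation that makes all its atoms true. The output $q(G)$ is the union of $\mu(H)$ over all matches $\mu$ of $P$ in $G$. We write $n=|H|+|P|$, and read $(x,y){:}r^-$ as $(y,x){:}r$.

The *extended graph* $G_{\mathrm{ext}}$ consists of:

- the input $G$;
- the union of all $\mu(P)$, written with dotted names $\dot A,\dot r$;
- the output $q(G)$, written with names $\ddot A,\ddot r$;
- the assertions $\mu(x){:}V_x$ for all matches $\mu$ and variables $x$.

For a shape or concept, two dots mean that all its concept and role names receive two dots.

**Definition 2 (Output Shapes and Candidates).** A shape $s$ is an *output shape* for $q$ and a finite set of shapes $S$ if $q(G)$ is valid for $s$ whenever $G$ is valid for $S$. A *candidate* is a Simple SHACL shape all of whose names occur in $H$, except possibly the name $B$ in a constraint $\forall\rho.B$.

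The candidates include all shapes that are relevant in the sense of [13, Proposition 2].

## 3 Formal Problem Statement

We reserve a supply of *auxiliary* concept, role and individual names. These do not occur in input graphs, queries or shapes, and neither do dotted names or the names $V_x$.

**Definition 3 (Encoding).** An *encoding* of $q$ is a finite set $\Sigma$ of $\mathcal{SROIQ}$ axioms, whose individual names are auxiliary or occur in $q$, with the following property. For every graph $G$, some model of $\Sigma$ gives all non-auxiliary concept and role names exactly their extensions in $G_{\mathrm{ext}}$, and interprets the individual names of $q$ by themselves.

The encoding is *complete* for a class of input shapes if $\Sigma\cup S\models\ddot s$ whenever $S$ is a finite subset of the class and the candidate $s$ is an output shape for $q$ and $S$.

Every encoding is sound for nominal-free input shapes. Indeed, if $G$ is valid for $S$, the model in Definition 3 satisfies $\Sigma\cup S$. So for a candidate $s$, the entailment $\Sigma\cup S\models\ddot s$ implies that $q(G)$ is valid for $s$.

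**Example 1.** Seifer et al. observe that their method misses the output shape $A\sqsubseteq\exists p.A$ for the input shape $A\sqsubseteq\exists p.A$ and the query
$$\{(x,y){:}p,\ z{:}A\}\gets\{(x,y){:}p,\ z{:}A,\ (z,w){:}p\}.$$
The axioms $\ddot A\equiv A\sqcap\exists p.\top$ and $A\sqcap\exists p.\ddot A\sqsubseteq\exists\ddot p.\ddot A$ form an encoding that recovers it.

The method of [13] also derives inclusions $V_y\sqsubseteq V_x$ from the input shapes. We want the lower bound to cover every improvement of that step. Consider the concept names $V_x$ and $A,\dot A,\ddot A$, for $x$ and $A$ occurring in $q$. Let $\operatorname{Sub}(S,q)$ contain *all* inclusions between these names that hold in $G_{\mathrm{ext}}$ for every $G$ valid for $S$.

**Theorem 1 (Lower Bound).** There is a constant $c_1$, and for every $k\ge1$ a query $q_k$ with $20k+5$ atoms and no individual names, such that the following holds. Let $\Sigma$ be an encoding of $q_k$ of size at most $\sigma$, where $\sigma\ge1$, and of depth at most $d$. Suppose that $N=(c_1\sigma)^{d+2}\le2^k$. Then there is a set $S$ of $O(kN)$ Simple SHACL shapes such that the candidate $s=(A\sqsubseteq\exists p.A)$ is an output shape for $q_k$ and $S$, but
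$$\Sigma\cup S\cup\operatorname{Sub}(S,q_k)\not\models\ddot s .$$

At fixed depth and for large $k$, an encoding of polynomial size therefore fails on a schema of polynomial size.

**Theorem 2 (Upper Bound).** For $0\le d\le n$, every query with $n$ atoms has an encoding of depth at most $d$ and size $2^{O(n/(d+1))}n^{O(1)}$ that is complete for all nominal-free $\mathcal{ALCHOI}$ input shapes. It is computable in time polynomial in this bound. It uses only $\mathcal{ALCHOI}$ axioms and acyclic role chains, and no chains if $d=0$.

Taking $k=\lfloor(n-5)/20\rfloor$ in Theorem 1, we obtain the following.

**Corollary 1.** For queries with at most $n$ atoms and for $0\le d\le n$, the optimal worst-case size of encodings of depth at most $d$ that are complete for Simple SHACL is $2^{\Theta(n/(d+1))}$, up to polynomial factors. It is $2^{\Theta(n)}$ in both $\mathcal{ALCHOI}$ and $\mathcal{SHOIQ}$. It is polynomial if and only if $d=\Omega(n/\log n)$.

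*Remark.* We do not reuse the CWA-encoding of [13], because item 5 of its definition in the February 2024 version needs a side condition. For the query
$$\{(x,y){:}p,\ (z,w){:}p\}\gets\{x{:}A,\ y{:}B,\ z{:}E,\ w{:}F\}$$
it produces $\exists\ddot p.V_y\equiv V_x$. On the input $\{a{:}A,\ b{:}B,\ b{:}F,\ e{:}E\}$, this axiom fails at $e$.

## 4 A Lower Bound for All Encodings

A small set of axioms passes little information across one edge. Among many edges, two can therefore exchange their endpoints without violating the axioms. The *link* from $u$ to $v$ is the set of roles, including inverses, that hold from $u$ to $v$. The universal role is not counted.

**Lemma 1 (Switching).** There is a constant $c_0$ such that the following holds. Let $\mathcal I$ be a model of a set $\Sigma$ of $\mathcal{SROIQ}$ axioms of size at most $\sigma$, where $\sigma\ge1$, and of depth at most $d$. Let $a_1,b_1,\dots,a_M,b_M$ be distinct elements, with $\log_2M\ge(c_0\sigma)^{d+2}$. Then there are $i<j$ and a model $\mathcal J$ of $\Sigma$ that differs from $\mathcal I$ only on role names and satisfies:

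1. $\mathcal J$ retains all edges of $\mathcal I$ other than those between $\{a_i,a_j\}$ and $\{b_i,b_j\}$.
2. The $\mathcal J$-link from $a_i$ to $b_j$ includes the $\mathcal I$-link from $a_i$ to $b_i$, and likewise with $i$ and $j$ exchanged.

If $\Sigma$ has no role chains or transitivity axioms, then $\mathcal J$ has no further edges.

We now define a query for which every such exchange creates a match. Write $v\sim v'$ for the atoms $(v,w){:}r$ and $(v',w){:}r$, with a fresh variable $w$. In a graph, we call two nodes *adjacent* if they have a common $r$-successor.

**Definition 4 (The Query $q_k$).** Take variables $x$, $y$, and $x_{i,j}$ for $1\le i\le k$ and $1\le j\le6$. Put $x_{i,0}=x$ and $x_{i,7}=y$. The pattern $\Theta_k$ has an atom $v{:}L_v$ for each of these $6k+2$ variables, with distinct concept names $L_v$. It also contains $x_{i,j}\sim x_{i,j+1}$ for all $i$ and $0\le j\le6$. Let
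$$q_k=\{z{:}A,\ (z,x){:}p\}\gets\Theta_k\cup\{z{:}A\}.$$

Thus $\Theta_k$ consists of $k$ parallel paths. A nonempty output of $q_k$ satisfies $A\sqsubseteq\exists p.A$ exactly if some match of $\Theta_k$ sends $x$ into $A$.

We say that a node *carries* $v$ if it has the label $L_v$.

**Definition 5 (The Trees $T(X,Y)$).** Let $X,Y\subseteq\{2,5\}^k$. The graph $T(X,Y)$ has a *center*, which carries all $x_{i,2}$ and $x_{i,5}$. The center has $r$-edges to two unlabeled nodes, the left and the right *port*.

There is a left branch for each $\alpha\in X$ and a right branch for each $\alpha\in Y$. A branch consists of a *near* node, a *far* node, and an unlabeled common $r$-successor of the two. The near node also has an $r$-edge to the port on its side. The labels are as follows, for all $i$.

| Branch for $\alpha$ | Near node carries | Far node carries |
|---|---|---|
| left | $x_{i,\alpha_i-1}$ | all $x_{i,j}$ with $j<\alpha_i-1$ |
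| right | $x_{i,\alpha_i+1}$ | all $x_{i,j}$ with $j>\alpha_i+1$ |

Left far nodes also have the label $A$.

**Lemma 2.** $\Theta_k$ has a match in $T(X,Y)$ if and only if $X\cap Y\ne\emptyset$. Every match sends $x$ into $A$.

The two sides of $T(X,Y)$ are connected only by the edge from the center to the right port. To prove Theorem 1, we apply Lemma 1 to these edges in many trees whose two sets are complementary.

Lemma 1 also explains the restrictions on shapes in Theorem 2.

**Proposition 1.**

1. Some query has no encoding that is complete for $\mathcal{ALCHOI}$ input shapes with nominals.
2. For some query and $S=\emptyset$, every encoding without role chains or transitivity fails to entail $\ddot s$ for some nominal-free $\mathcal{ALCHOI}$ output shape $s$.

## 5 A Complete Axiomatization

A candidate is violated when one pattern has a match and certain other patterns have none. We name the first match by auxiliary individuals. For the other patterns we detect only matches that are tree-shaped away from the named individuals, which turns out to suffice.

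### 5.1 Unfolding Candidates

From now on, patterns may contain atoms $x{:}\{c\}$. We replace each individual name $a$ of $q$ by a fresh variable $x_a$ and add $x_a{:}\{a\}$ to $P$. This preserves the output and leaves at most $2n$ variables.

For $B$ not occurring in $H$, we represent the candidates $\psi\sqsubseteq\forall\rho.B$ by $\psi\sqsubseteq\forall\rho.\bot$. This axiom entails them and is equivalent to each of them on outputs. We then rewrite each $\psi\sqsubseteq\forall\rho.C$ as $\exists\rho^-.\psi\sqsubseteq C$. The candidates thus become $O(n^3)$ inclusions $s=(C_s\sqsubseteq C'_s)$, whose sides have the form $\bot$, $A$, $\exists\rho.\top$, $\exists\rho.A$ or $\exists\rho.\exists\rho'.\top$.

**Definition 6 (Unfolding).** Read such a concept $C\neq\bot$ as a path of one or two atoms. For each of them, choose a template atom with the same name, in a separate copy of $q$. Take the union of the copies of $P$, and identify the two variables at which the chosen atoms must meet. Finally, add $x{:}\{c\}$ for the variable $x$ at the start of the path.

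The set $\operatorname{Unf}(C,c)$ contains the resulting patterns for all choices. We put $\operatorname{Unf}(\bot,c)=\emptyset$.

By the semantics of queries, $c$ satisfies $C$ in $q(G)$ exactly if some member of $\operatorname{Unf}(C,c)$ has a match in $G$. There are at most $n^2$ members, each with at most $4n$ variables.

Let $K$ consist of the individual names of $q$ and of auxiliary names $o$, $c_s$ and $c_{s,x}$, where $x$ ranges over the variables of $\operatorname{Unf}(C_s,c_s)$. We include the axioms
$$\{a\}\sqcap\{b\}\sqsubseteq\bot,\qquad \top\sqsubseteq\exists u_c.\{c\}\tag{1}$$
for distinct individual names $a,b$ of $q$ and for all $c\in K$. The roles $u_c$ are auxiliary.

### 5.2 Axiomatizations for Matches

Fix a pattern $Q\in\operatorname{Unf}(C'_s,c_s)$ with variable set $W$. All new names in this subsection are auxiliary and private to $Q$. Let $Q[X]$ be the set of atoms whose variables all lie in $X$.

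For disjoint $X,Y\subseteq W$ we introduce a concept name $F_{X,Y}$. It is meant to hold at $v$ if $Q[X\cup Y]$ has a match sending all of $X$ to $v$. Put
$$\operatorname{loc}(x{:}C)=C,\qquad \operatorname{loc}((x,y){:}r)=\bigsqcup_{c\in K}(\{c\}\sqcap\exists r.\{c\}).$$
We include
$$\mathop{\sqcap}_{t\in Q[X]}\operatorname{loc}(t)\sqsubseteq F_{X,\emptyset},\tag{2}$$
$$F_{X,Y}\sqcap\exists\rho.F_{X',Y'}\sqsubseteq F_{X,\,Y\cup X'\cup Y'}.\tag{3}$$
In (3), $\rho$ ranges over $u_o$, the role names of $Q$, and their inverses. The four sets must be pairwise disjoint. Every atom between $X\cup Y$ and $X'\cup Y'$ must be of the form $(x,x'){:}\rho$ with $x\in X$ and $x'\in X'$.

A *placement* is a map $W\to K\times\{1,2\}$. The value $(c,1)$ means "at $c$", and $(c,2)$ means "in the tree below $c$". The following axioms, for $\alpha\in K\times\{1,2\}$ and $x,y\in W$, generate all placements:
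$$\top\sqsubseteq\exists w_x.M_{x,\alpha},\qquad M_{y,\alpha}\sqsubseteq\forall w_x.M_{y,\alpha}\quad(y\ne x).\tag{4}$$
Abbreviate $\mathit{In}_{x,c}=M_{x,c,1}\sqcup M_{x,c,2}$. For $c\in K$ and disjoint $X,Y$, we check the part placed at or below $c$:
$$\mathop{\sqcap}_{x\in X}M_{x,c,1}\ \sqcap\mathop{\sqcap}_{x\in Y}M_{x,c,2}\ \sqcap\mathop{\sqcap}_{x\notin X\cup Y}\Big(\bigsqcup_{c'\ne c}\mathit{In}_{x,c'}\Big)\sqcap\exists u_c.F_{X,Y}\ \sqsubseteq\ O_c.\tag{5}$$
A role atom $t=(x,y){:}r$ must lie within one part or join two named elements. This is expressed by
$$E_t=\bigsqcup_c(\mathit{In}_{x,c}\sqcap\mathit{In}_{y,c})\ \sqcup\ \bigsqcup_{c,c'}(M_{x,c,1}\sqcap M_{y,c',1}\sqcap\exists u_c.\exists r.\{c'\}).$$
A successful placement is reported to $o$:
$$\mathop{\sqcap}_{c\in K}O_c\ \sqcap\mathop{\sqcap}_{\text{role atoms }t\in Q}E_t\ \sqsubseteq\ \forall u_o.\mathit{Match}_Q.\tag{6}$$

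### 5.3 Axiomatizations for Violations

For each inclusion $s$, put $[x{:}C]_s=\forall u_{c_{s,x}}.C$ and $[(x,y){:}r]_s=\forall u_{c_{s,x}}.\exists r.\{c_{s,y}\}$. We include
$$\ddot C_s\sqcap\neg\ddot C'_s\ \sqsubseteq\ \Big(\bigsqcup_{D\in\operatorname{Unf}(C_s,c_s)}\ \mathop{\sqcap}_{t\in D}[t]_s\Big)\sqcap\mathop{\sqcap}_{Q\in\operatorname{Unf}(C'_s,c_s)}\forall u_o.\neg\mathit{Match}_Q.\tag{7}$$
Let $\Sigma_q$ consist of (1)–(7) for all $s$ and $Q$.

**Proposition 2.** $\Sigma_q$ is an encoding of $q$, and the models required by Definition 3 can be chosen countably infinite.

**Proposition 3.** $\Sigma_q$ is complete for nominal-free $\mathcal{ALCHOI}$ input shapes.

## 6 Compressing the Axioms with Role Chains

Only (2), (3) and (5) have exponentially many instances, and only they mention the names $F_{X,Y}$. These three families have a common form.

**Definition 7 (Scheme).** Let $\Lambda=\{0,\dots,4\}$, and take an *indexed* concept name $F_g$ for every coloring $g\in\Lambda^W$. A *scheme* is a family of axioms
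$$\theta(g)\sqcap\exists\rho_1.F_{f_1g}\sqcap\exists\rho_2.F_{f_2g}\ \sqsubseteq\ F_{fg}\qquad(g\in\Lambda^W),$$
where $f,f_1,f_2\colon\Lambda\to\Lambda$ are applied pointwise. The expression $\theta$ is built by $\sqcap$ and $\sqcup$ from concepts without indexed names and from *tests* "$g(x)=\lambda$", which evaluate to $\top$ or $\bot$.

Either existential premise may be absent. We allow $\rho_i=\mathrm{id}$, with $\exists\mathrm{id}.C=\forall\mathrm{id}.C=C$. The right side may instead be a fixed non-indexed name $B$.

Let the colors $1,2,3,4$ mark $X,Y,X',Y'$, and let $0$ mark the remaining variables. Every index in (2), (3) and (5) then arises by a pointwise recoloring. The remaining premises and the side conditions are conjunctions of case distinctions on the colors of one or two variables. Hence these axioms form polynomially many schemes, each with $\theta$ of polynomial size.

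To compress them, split $W$ into blocks $W_0,\dots,W_d$ of size at most $\lceil|W|/(d+1)\rceil$, and write $g=(g_0,\dots,g_d)$ accordingly. We store the fact $v\in F_g$ in a concept name $F'_{g_0}$, at the end of a path from $v$ that spells $g_1,\dots,g_d$.

**Definition 8 (Compression).** For $1\le i\le d$ and $\gamma\in\Lambda^{W_i}$, take auxiliary roles and the axioms
$$\top\sqsubseteq\exists t_{i,\gamma}.\top,\qquad t_{i,\gamma}\sqsubseteq t_i,\qquad t_{i,\gamma}^-\ \ell^{\rho,f}_{i-1}\ t_{i,f\gamma}\sqsubseteq\ell^{\rho,f}_i.\tag{8}$$
Here $\ell_0^{\rho,f}=\rho$, which is omitted from the chain if $\rho=\mathrm{id}$. The chains are included for all pairs $(\rho,f)$ used in (9) below.

Replace each scheme by the following axioms, one for each $\gamma\in\Lambda^{W_0}$:
$$\theta'(\gamma)\sqcap\exists\ell_d^{\rho_1,f_1}.F'_{f_1\gamma}\sqcap\exists\ell_d^{\rho_2,f_2}.F'_{f_2\gamma}\ \sqsubseteq\ \forall\ell_d^{\mathrm{id},f}.F'_{f\gamma}.\tag{9}$$
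A right side $B$ becomes $\forall t_d^-\cdots\forall t_1^-.B$. The concept $\theta'(\gamma)$ results from $\theta$ as follows.

- Each concept $C$ becomes $\exists t_d^-\cdots\exists t_1^-.C$.
- A test on a variable of $W_0$ becomes its truth value under $\gamma$.
- A test "$g(x)=\lambda$" with $x\in W_i$, $i\ge1$, becomes $\exists t_d^-\cdots\exists t_{i+1}^-.\bigsqcup_{\delta(x)=\lambda}\exists t_{i,\delta}^-.\top$, where $\delta$ ranges over $\Lambda^{W_i}$.

Let $\Sigma_q^d$ be the result of compressing all schemes of $\Sigma_q$, with separate new names for each $Q$.

**Proposition 4.** Every countably infinite model of $\Sigma_q$ becomes a model of $\Sigma_q^d$ by interpreting the new names. Every model of $\Sigma_q^d$ becomes a model of $\Sigma_q$ by interpreting the indexed names.

## 7 Related Work

The closest work is that of Seifer et al. [13, 14], from which we take the problem, the extended graph and the method of inference. Boneva et al. [3] compute output schemas for graph transformations defined by acyclic path queries, analyzing the schema and the transformation together. Deciding a single output shape is a form of query containment under constraints [4], and we do not claim its decidability as new. Our question is how large one set of axioms must be to serve all schemas.

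Section 5 builds on the technique of rolling up tree-shaped matches into concepts [4, 5], which produces exponentially large knowledge bases. The individual $o$ is a spy point in the sense of Blackburn and Seligman [2]. Krötzsch et al. [9] express rules with tree-shaped bodies in $\mathcal{SROIQ}$. Theorem 2 allows arbitrary patterns, but preserves only the inference of candidates. The chains in (8) adapt Kazakov's device for connecting corresponding cells of exponentially large structures [8].

Lutz [11] uses parallel paths and the composition of a role with its inverse to prove that conjunctive query entailment in $\mathcal{ALCI}$ is 2ExpTime-hard. Our query borrows both ideas. His hardness result constrains efficiently computable encodings for disjunctive schemas. Theorem 1 applies to all encodings, and its schemas use only the forms $A\sqsubseteq B$ and $A\sqsubseteq\exists\rho.B$.

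The proof of Theorem 1 combines the standard fooling set for set disjointness [10], automata for role inclusions [7], and the distinction between counted and silent pairs from two-variable logic with counting [12]. Size bounds for the opposite translation, which absorbs an ontology into a query, are given by Gottlob et al. [6]. We know of no earlier size bounds for complete encodings of `CONSTRUCT` queries.

## 8 Concluding Remarks

Shape inference from axioms that depend only on the query can be made complete for Simple SHACL. In $\mathcal{ALCHOI}$ this takes size $2^{\Theta(n)}$ in the worst case, and neither counting, transitivity nor perfect knowledge of variable subsumptions avoids the cost. Role chains reduce the size to a polynomial exactly when they may be nested to depth $\Omega(n/\log n)$.

*Limitations.* Our bounds concern size rather than reasoning time, and we have not implemented the encodings. Their auxiliary structure can be exponentially large even when the axioms are short. Theorem 1 does not constrain methods that derive arbitrary further axioms from the input shapes.

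*Future Work.* We leave open whether the second part of Proposition 1 extends to encodings with role chains. It would also be useful to know which small parts of $\Sigma_q$ recover the shapes missed on practical queries.

## A Proofs

### A.1 Proof for Lemma 1

We treat $\forall$ and $\leq$ as abbreviations using negation.

*Automata.* Close the role inclusions under inversion. Let $L(\rho)$ be the set of words obtained from $\rho$ by repeatedly replacing the right side of an inclusion by its left side. The *closure* of an interpretation makes $\rho$ hold between the ends of every path whose label is in $L(\rho)$. It is the least extension that satisfies the role inclusions.

As in [7], $L(\rho)$ is accepted by a nondeterministic automaton, whose size we bound by induction on the rank.

At rank $0$, $L(\rho)$ consists of the subroles of $\rho$ and, for each transitive subrole, all nonempty words over the subroles of that role. This takes $O(\sigma)$ states.

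At positive rank, let $Z_1,Z_2,Z_3$ collect the lower-rank words $w$ from inclusions $w\rho\sqsubseteq\rho$, $w\sqsubseteq\rho$ and $\rho w\sqsubseteq\rho$, respectively. Add $\rho$ to $Z_2$. If $\rho$ is declared symmetric, merge these sets with those for $\rho^-$. Take $Z_1^*Z_2Z_3^*$, or its positive iteration if $\rho$ is declared transitive. This language has an automaton with $O(\sigma)$ states and transitions. Substituting automata for the lower-rank letters gives $L(\rho)$. Hence $(O(\sigma))^{d+1}$ states suffice for every role.

*Types and marks.* The *type* of an element $v$ records which subconcepts of $\Sigma$ it satisfies in $\mathcal I$. It has one further bit for each subconcept $\exists\rho.C$, with $\rho$ not universal, and each state of the automaton for $\rho$. This bit says whether some path from $v$ into $C^{\mathcal I}$ has a label accepted from that state. A type has $(O(\sigma))^{d+2}$ bits.

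For each subconcept ${\geq}m\,\rho.C$, let every element *mark* $m$ of its $\rho$-successors in $C^{\mathcal I}$, or all of them if there are fewer. Here we count $\exists\rho.C$, for $\rho$ not universal, as the case $m=1$. Each element marks at most $\sigma2^\sigma$ others.

*Choosing $i$ and $j$.* Classify the indices $i$ by the type of $a_i$, the type of $b_i$, and the link from $a_i$ to $b_i$ restricted to the roles of $\Sigma$ and their inverses. For sufficiently large $c_0$, some class has $M'>4\sigma2^\sigma+1$ members.

Call a pair $\{i,j\}$ in this class spoiled if there is a mark, in either direction, between $a_i$ and $b_j$ or between $a_j$ and $b_i$. At most $2M'\sigma2^\sigma<\binom{M'}2$ pairs are spoiled. Choose one that is not.

Define $\mathcal I'$ by changing four links and their inverses. The pair $(a_i,b_j)$ receives the old link of $(a_i,b_i)$, and $(a_j,b_i)$ receives that of $(a_j,b_j)$. The links of $(a_i,b_i)$ and $(a_j,b_j)$ become empty. Let $\mathcal J$ be the closure of $\mathcal I'$. Conditions 1 and 2 hold by construction. For the roles of $\Sigma$ we have three facts.

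(a) Every link of $\mathcal I'$ is empty or equals a link of $\mathcal I$ between elements of the same types. Loops are unchanged.

(b) Simple roles have the same extension in $\mathcal J$ and $\mathcal I'$, since by (a) the links of $\mathcal I'$ are closed under inclusions $\rho'\sqsubseteq\rho$. This also proves the last sentence of the lemma.

(c) For each subconcept ${\geq}m\,\rho.C$, an element has at least $m$ $\rho$-successors in $C^{\mathcal I}$ in $\mathcal I'$ if and only if it does in $\mathcal I$. Indeed, each of the four affected elements trades its partner for one of the same type and link, and loses its old link to one element that it did not mark. If that element was a $\rho$-successor in $C^{\mathcal I}$, there were more than $m$ such successors.

*$\mathcal J$ is a model.* We show $C^{\mathcal J}=C^{\mathcal I}$ by induction on the subconcepts of $\Sigma$. Names, nominals, Boolean connectives and quantification over the universal role are immediate. Number restrictions follow from (b) and (c), and $\mathsf{Self}$ concepts from (a) and (b). Fact (c) also gives $(\exists\rho.C)^{\mathcal I}\subseteq(\exists\rho.C)^{\mathcal J}$.

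Conversely, let $v\in(\exists\rho.C)^{\mathcal J}$. Then $\mathcal I'$ has a path from $v$ into $C^{\mathcal I}$ with an accepting run. The last element has the type bit for the final state of the run. By (a), each edge of the path also occurs in $\mathcal I$ between elements of the same types. Going backwards, every element of the path therefore has the bit for its state in the run. So $v$ has an accepted path into $C^{\mathcal I}$ in $\mathcal I$. Since $\mathcal I$ satisfies the role inclusions, $v\in(\exists\rho.C)^{\mathcal I}$.

All concept inclusions thus hold in $\mathcal J$. Role inclusions hold by closure, and the remaining role axioms by (a) and (b). ∎

### A.2 Proof for Lemma 2

A match amounts to a map that sends each labeled variable to a node carrying it, and consecutive variables to adjacent nodes. Every labeled node is adjacent to itself. A far node is otherwise adjacent only to its near node. The center and the near nodes of one side are pairwise adjacent. There are no other adjacencies. Only left far nodes carry $x$, which proves the second claim.

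If $\alpha\in X\cap Y$, send $x_{i,\alpha_i}$ to the center. Send the earlier variables of path $i$ to the left branch for $\alpha$, and the later ones to the right branch for $\alpha$. This is a match.

Conversely, a match sends $x$ to the far node of a left branch $\alpha$, and $y$ to the far node of a right branch $\beta$. Fix $i$. Path $i$ can leave the first far node only through its near node, and hence only at position $\alpha_i-1$. Among the nodes adjacent to this near node, only the center carries $x_{i,\alpha_i}$. So the positions below $\alpha_i$ lie in the left branch, and position $\alpha_i$ lies at the center. Symmetrically, the positions above $\beta_i$ lie in the right branch, and position $\beta_i$ lies at the center.

This excludes $\alpha_i=5$, $\beta_i=2$. If $\alpha_i=2$ and $\beta_i=5$, positions $3$ and $4$ are both adjacent to the center. Their labels put position $3$ at a right near node and position $4$ at a left near node. These are not adjacent, a contradiction. Hence $\alpha=\beta$. ∎

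### A.3 Proof for Theorem 1

We take $c_1$ to be a sufficiently large integer. Choose $Z\subseteq\{2,5\}^k$ with $|Z|=N$. Let $G$ be the disjoint union of the $2^N$ trees $T(X,Z\setminus X)$, for $X\subseteq Z$, and one extra $r$-edge whose source has all labels $L_v$ but not $A$.

The pattern $\Theta_k$ matches on the extra edge and, by Lemma 2, nowhere else. Some nodes have the label $A$. Hence $q_k(G)$ is nonempty and violates $s$.

Let $\mathcal I$ be the model for $G$ from Definition 3. Add to $\Sigma$ the axiom $\{c\}\sqsubseteq\ddot A\sqcap\neg\exists\ddot p.\ddot A$, where the fresh name $c$ denotes a violating node. This increases the size by a constant. By the choice of $c_1$, Lemma 1 applies to the $2^N$ pairs formed by a center and its right port.

We obtain a model $\mathcal J$ of $\Sigma$ that violates $\ddot s$. For some $X\ne X'$, it contains copies of both $T(X,Z\setminus X')$ and $T(X',Z\setminus X)$. In one of these trees the two sets intersect. Call that tree $T$.

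Take an input role name $e$ and an input concept name $B_t$ for each node $t$ of $T$, none of which occurs in $\Sigma$ or $q_k$. Let $S$ consist of:

- $A\sqsubseteq\exists e.B_t$ for every node $t$;
- $B_t\sqsubseteq L$ for every assertion $t{:}L$ of $T$;
- $B_t\sqsubseteq\exists r.B_{t'}$ and $B_{t'}\sqsubseteq\exists r^-.B_t$ for every assertion $(t,t'){:}r$ of $T$.

These are $O(kN)$ Simple SHACL shapes. Since $T$ is a tree, every valid graph with nonempty $A$ contains a homomorphic image of $T$. By Lemma 2, it has a match sending $x$ into $A$. If $A$ is empty, so is the output. Hence $s$ is an output shape.

Interpreting $B_t$ by the copy of $t$, and $e$ by the full relation, turns $\mathcal J$ into a model of $\Sigma\cup S$.

It remains to check $\operatorname{Sub}(S,q_k)$. Form $G'$ from the disjoint union of $G$ and $T$ by adding the assertions $t{:}B_t$, and $e$-edges from all nodes in $A$ to all nodes of $T$. Then $G'$ is valid for $S$, so $G'_{\mathrm{ext}}$ satisfies $\operatorname{Sub}(S,q_k)$.

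Both components of the pattern already match in $G$, and no $r$-edge joins $G$ to $T$. A node of $G$ can therefore be bound to the same variables in $G'$ as in $G$. It follows that it satisfies the same concept names of $\operatorname{Sub}(S,q_k)$ in both extended graphs. These inclusions thus hold in $G_{\mathrm{ext}}$, and hence in $\mathcal I$ and $\mathcal J$. ∎

### A.4 Proof for Proposition 1

In both parts, fix an encoding $\Sigma$ and take $M$ large enough for Lemma 1.

*Part 1.* Consider the query
$$\{x'{:}A,\ x{:}B\}\gets\{x'{:}A,\ (x,y){:}p,\ (y,z){:}r,\ (y,w){:}e,\ (w,z){:}e\}.$$
Take an individual name $c$ not in $\Sigma$, and the input shape $A\sqsubseteq\exists p.(\exists r.\{c\}\sqcap\exists e.\exists e.\{c\})$. Then $A\sqsubseteq B$ is an output shape.

Let $G$ contain $a{:}A$, $(a,a_i){:}p$ and $(a_i,b_i){:}r$ for $1\le i\le M$. For all $i\ne j$, add an $e$-path of length two from $a_i$ to $b_j$ through a new node. Add also a disjoint copy of the four role atoms of the pattern. In $G_{\mathrm{ext}}$, the node $a$ satisfies $\ddot A\sqcap\neg\ddot B$.

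Apply Lemma 1 to the model for $G$. The resulting model has an $r$-edge from $a_i$ to $b_j$ and retains the $e$-path between them. With $c$ denoting $b_j$, it satisfies the input shape and violates $\ddot A\sqsubseteq\ddot B$.

*Part 2.* Consider the query
$$\{(x,z){:}p,\ (x',y'){:}r\}\gets\{(x,y){:}r,\ (y,z){:}r,\ (x',y'){:}r\}.$$
Let $R_0=\top$ and $R_{m+1}=\exists r.R_m$. Every output satisfies $p=r\circ r$. Hence each $s_m=(\exists p.\top\sqsubseteq\neg\exists p.R_m\sqcup R_{m+2})$ is an output shape.

Let $G$ consist of disjoint $r$-paths of length $m+2$ for $1\le m\le M$, with first node $a_m$ and third node $b_m$. Lemma 1 gives $i<j$ and a model of $\Sigma$ with a $\ddot p$-edge from $a_i$ to $b_j$, in which $\ddot r$ is unchanged. In this model $a_i$ violates $\ddot s_j$. ∎

### A.5 Proof for Proposition 2

Given $G$, interpret the non-auxiliary names as in $G_{\mathrm{ext}}$, over the infinite domain $\Delta$ of all individual names.

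If $q(G)$ violates $s$, let $c_s$ denote a violating node. Some $D\in\operatorname{Unf}(C_s,c_s)$ then has a match, and we let the names $c_{s,x}$ denote its values. No member of $\operatorname{Unf}(C'_s,c_s)$ has a match in this case. Interpret the remaining auxiliary individuals arbitrarily.

Let $u_c$ relate every element to the element denoted by $c$, and to nothing else. Let $\mathit{Match}_Q$ be $\Delta$ if $Q$ has a match, and empty otherwise. Then (1) and (7) hold.

Fix $Q$, and give $F_{X,Y}$ the meaning stated in Section 5.2. Axiom (2) holds by the constant valuation. For (3), combine the two matches. They have disjoint domains, and the $\rho$-edge satisfies all atoms between them.

Assign a placement to every element, so that all placements occur. Let $M_{x,\alpha}$ hold where the placement maps $x$ to $\alpha$. Let $w_x$ relate elements whose placements differ at most at $x$. Then (4) holds.

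For a placement, let $X_c$ and $Y_c$ be the preimages of $(c,1)$ and $(c,2)$. Let $O_c$ hold at an element exactly if $c$ satisfies $F_{X_c,Y_c}$ for its placement. This gives (5).

Finally, suppose that an element satisfies the left side of (6). The sets $X_c\cup Y_c$ partition $W$, so the matches witnessing the concepts $O_c$ combine into one valuation. It satisfies all atoms within a part. The concepts $E_t$ ensure that it satisfies all atoms between parts. Thus $Q$ has a match, and (6) holds. ∎

### A.6 Proof for Proposition 3

Let $S$ be nominal-free, and let $\mathcal I$ be a model of $\Sigma_q\cup S$ that violates $\ddot s$. By Section 5.1, we may assume $s=(C_s\sqsubseteq C'_s)$. We construct a valid input graph whose output violates $s$.

Let $R=\{c^{\mathcal I}\mid c\in K\}$. By (1) and (7), some $D\in\operatorname{Unf}(C_s,c_s)$ has a match with values in $R$, and $o$ satisfies no $\mathit{Match}_Q$ with $Q\in\operatorname{Unf}(C'_s,c_s)$.

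*Unraveling.* The elements of $\mathcal U$ are the sequences $v_0\rho_1v_1\cdots\rho_mv_m$ with $v_0\in R$ and $(v_{i-1},v_i)\in\rho_i^{\mathcal I}$. The $\rho_i$ range over the role names of $S$ and $P$ and their inverses. The elements of $R$ are the *roots*. They keep their names and the edges among them. Every other sequence is joined to its parent by a single edge, which has role $\rho_m$ when read from the parent.

A sequence $v$ has the concept names of its last element $\bar v$. The $\rho$-successors of $v$ project exactly onto those of $\bar v$. Nominal-free concepts are therefore preserved, so $\mathcal U\models S$. The pattern $D$ still has its match in $R$.

*No $Q\in\operatorname{Unf}(C'_s,c_s)$ has a match in $\mathcal U$.* Suppose $h$ is such a match. Let $X_v=h^{-1}(v)$, and let $Y_v$ contain the variables sent strictly below $v$. We claim that $\bar v$ satisfies $F_{X_v,Y_v}$ in $\mathcal I$. The proof is by induction on the greatest distance from $v$ to a value of $h$ below it, taken to be $0$ if there is none.

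Only roots have loops, so (2) gives $F_{X_v,\emptyset}$ at $\bar v$. Now add the children $w$ with $X_w\cup Y_w\ne\emptyset$ one at a time. By induction, $\bar w$ satisfies $F_{X_w,Y_w}$. Any atom between $X_w\cup Y_w$ and the variables collected so far is mapped to the single edge between $v$ and $w$. There are two cases.

- If there is such an atom, (3) applies with the role of that edge.
- Otherwise, note that $o$ satisfies $F_{\emptyset,\emptyset}$ by (2). Axiom (3) with $u_o^-$ gives $F_{\emptyset,X_w\cup Y_w}$ at $o$. Then (3) applies at $\bar v$ with $u_o$.

In either case $X_w\cup Y_w$ is added to the second index, which proves the claim.

Choose one name in $K$ for each root. Place each variable at or below the chosen name of its root, according to $h$. By (4), some element satisfies all the concepts $M_{x,\alpha}$ of this placement. By the claim and (5), it satisfies $O_c$ for every chosen name. For the other names, (5) applies with $X=Y=\emptyset$.

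A role atom whose variables lie in different trees is mapped to an edge between roots, so the element also satisfies every $E_t$. By (6), $o$ satisfies $\mathit{Match}_Q$, a contradiction.

*A finite graph.* We use the following theorem of Bárány, Gottlob and Otto [1]. If a sentence of the guarded fragment has a model in which a given union of Boolean conjunctive queries is false, then it has a finite such model.

Take a fresh concept name $B_v$ for each root $v$, interpreted in $\mathcal U$ as $\{v\}$. In the patterns $Q$, replace each nominal $\{c\}$ by $B_{c^{\mathcal I}}$. Consider the sentence stating that:

- $S$ holds;
- the concepts $B_v$ are pairwise disjoint;
- there are elements $x_v\in B_v$, for $v\in R$, that satisfy all assertions among the roots over the names of $S$ and $P$.

The last conjunct can be guarded by a fresh relation of arity $|R|$. The sentence is then guarded, and an expansion of $\mathcal U$ satisfies it without matching any modified $Q$. Take a finite model with these properties, and let each $c\in K$ denote $x_{c^{\mathcal I}}$.

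In this model $D$ has a match. No original $Q$ has one, since it would also be a match of the modified pattern. By (1) and disjointness, the individual names of $q$ denote distinct elements. Rename the elements so that these names denote themselves, and keep the assertions over the names of $S$ and $P$.

The result is a graph valid for $S$. In its output, the node denoted by $c_s$ satisfies $C_s$ but not $C'_s$. Hence $s$ is not an output shape. ∎

### A.7 Proof for Proposition 4

Take a model of $\Sigma_q$ with countably infinite domain $\Delta$. For each $i\ge1$, choose a bijection $\Delta\times\Lambda^{W_i}\to\Delta$. Let $t_{i,\gamma}$ send $v$ to the image of $(v,\gamma)$, and let $t_i$ be the union of these roles.

Write $\langle v,g_1,\dots,g_i\rangle$ for the element reached from $v$ along $t_{1,g_1},\dots,t_{i,g_i}$. For each $i$, every element has exactly one such representation. Put
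$$\ell_i^{\rho,f}=\{(\langle v,g_1,\dots,g_i\rangle,\langle w,fg_1,\dots,fg_i\rangle)\mid(v,w)\in\rho\},$$
$$F'_{g_0}=\{\langle v,g_1,\dots,g_d\rangle\mid v\in F_{(g_0,\dots,g_d)}\}.$$
Then (8) holds. At $\langle v,g_1,\dots,g_d\rangle$, axiom (9) for $\gamma=g_0$ states exactly that instance $g$ of the scheme holds at $v$. This proves the first claim.

Conversely, take a model of $\Sigma_q^d$. Choose one $t_{i,\gamma}$-successor for every element, $i$ and $\gamma$, and define $\langle v,g_1,\dots,g_i\rangle$ by following these choices. Put $v\in F_g$ if and only if $\langle v,g_1,\dots,g_d\rangle\in F'_{g_0}$.

By (8) and induction on $i$, if $(v,w)\in\rho$, then $\ell_i^{\rho,f}$ relates $\langle v,g_1,\dots,g_i\rangle$ to $\langle w,fg_1,\dots,fg_i\rangle$.

Suppose $v$ satisfies the left side of instance $g$ of a scheme. Each concept or test in $\theta$ that is true for $v$ and $g$ has a translation that is true at $\langle v,g_1,\dots,g_d\rangle$. Since $\theta$ combines these only by $\sqcap$ and $\sqcup$, that element satisfies $\theta'(g_0)$. By the preceding paragraph, it also satisfies the existential premises of (9). The right side of (9) now gives $v\in F_{fg}$, or $v\in B$, as required. ∎

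### A.8 Proof for Theorem 2

By Propositions 2 and 4, $\Sigma_q^d$ is an encoding. Every model of $\Sigma_q^d\cup S$ becomes a model of $\Sigma_q\cup S$ by interpreting auxiliary names only. Completeness therefore follows from Proposition 3.

Give $\ell_i^{\rho,f}$ rank $i$ for $i\ge1$, and give all other roles rank $0$. This shows that the chains are acyclic and that the depth is at most $d$. For $d=0$ there are no chains.

There are polynomially many schemes. Each contributes $5^{\lceil4n/(d+1)\rceil}n^{O(1)}$ axioms, and the length of each axiom obeys a bound of the same form. The remaining axioms have polynomial total size. The total is $2^{O(n/(d+1))}n^{O(1)}$, and all axioms can be listed directly from their definitions in time polynomial in this bound. ∎
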